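# Transfer Learning with Adaptive Regularizers: A Short Proof of the Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularizer for a new learning task can be built from the moments of classifiers learned on related tasks. The central guarantee for this method, due to Rückert and Kloft, bounds the accuracy lost by restricting the new classifier in this way. In this paper we give a short proof of their theorem with the same constants. We shrink the optimal target classifier by factors that do not depend on the source data. The residual is then small by construction, and a single line shows that the regularizer admits the shrunken classifier. The proof covers every moment order $q\ge1$, and we show that the statement is false for $q<1$. The same argument gives a faster rate in the number of source tasks.

**Keywords:** transfer learning, regularization, approximation error.

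## 1 Introduction

When features outnumber training examples, the quality of a linear classifier depends heavily on its regularizer. Related learning tasks offer a way to choose one, since a feature that received large weights in the past is a good candidate for a large weight on the next task. Such a choice carries a risk, however. The regularizer may exclude every good classifier for the new task, and one would like to bound the resulting loss.

In this paper we revisit the bound of Rückert and Kloft [11, Theorem 2], which does so for a regularizer built from the $q$th moments of the source classifiers. Tasks are drawn at random in a hierarchical model, related to those of Baxter [3] and of Ando and Zhang [1]. Later analyses such as [6,9] concern representations obtained by minimizing a risk over the source tasks. For the moment-based bound, the original proof is the only one we know.

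That proof shrinks the optimal target classifier by factors computed from the source sample. The shrunken vector is automatically feasible, but bounding its error takes two successive case distinctions and a constrained maximization. We go in the opposite direction: we prescribe the error in each coordinate and then check feasibility. The prescription resembles reverse water-filling in rate-distortion theory [5, Chapter 13]. From [11] we keep the idea of coordinatewise shrinkage, the reduction of the risk to an $\ell_q$ distance, and the use of Markov's inequality and of concentration of the empirical moments.

The contributions are the following:

- We prove the approximation bound with its original constants. One inequality, (4) below, takes the place of the case distinctions and the maximization.
- We obtain the versions for sparse and for concentrated moments from the same proof. For $p$ source tasks, we also replace the term of order $1/\sqrt p$ by one of order $1/p$, at the price of doubling the other term and with no variance assumption.
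- We show that the theorem fails for every $q<1$, so that our proof covers the whole range in which it is true.

## 2 Regularization with Transferred Moments

We begin by fixing the setting of [11]. A learning task is a distribution of examples $(\boldsymbol x,y)\in[-1,1]^m\times\{-1,1\}$, for instance the uniform distribution on a data set. The risk of $\boldsymbol w\in\mathbb R^m$ on a task is $\mathbb E\,\ell(y\boldsymbol w^\top\boldsymbol x)$, where the loss $\ell:\mathbb R\to[0,1]$ is $L$-Lipschitz.

Source tasks $T^1,\dots,T^p$ and a target task $T^\circ$ are drawn i.i.d. As in [11], each risk is assumed to have a unique minimizer in the Euclidean unit ball. We call these minimizers $\boldsymbol w^1,\dots,\boldsymbol w^p$ and $\boldsymbol w^*$. They are i.i.d., and their empirical and true moments are

$$\hat\mu_j:=\frac1p\sum_{i=1}^p|w^i_j|^q,\qquad \mu_j:=\mathbb E\,|w^*_j|^q=\mathbb E\,\hat\mu_j .$$

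For $b>0$, and with $\circ$ denoting the elementwise product, the target classifier is chosen from the following set.

**Moment-based Regularizer**

$$B_b:=\{\,b\,\hat{\boldsymbol\mu}\circ\boldsymbol u \;:\; \|\boldsymbol u\|_2\le1\,\}.\tag{B}$$

This is the ellipsoid $\sum_j w_j^2/\hat\mu_j^2\le b^2$, with $w_j=0$ whenever $\hat\mu_j=0$.

## 3 Theoretical Analysis

Let $\mathrm{er}^\circ$ be the target risk, and let $\hat{\mathrm{er}}^\circ$ be its empirical version on $n^\circ$ independent examples. If $\hat{\boldsymbol w}^\circ$ minimizes $\hat{\mathrm{er}}^\circ$ over $B_b$, the usual decomposition gives

$$\mathrm{er}^\circ(\hat{\boldsymbol w}^\circ)-\mathrm{er}^\circ(\boldsymbol w^*)\le
\underbrace{2\sup_{\boldsymbol w\in B_b}|\mathrm{er}^\circ(\boldsymbol w)-\hat{\mathrm{er}}^\circ(\boldsymbol w)|}_{\text{estimation error }\mathrm{er}_e}
+\underbrace{\min_{\boldsymbol w\in B_b}\mathrm{er}^\circ(\boldsymbol w)-\mathrm{er}^\circ(\boldsymbol w^*)}_{\text{approximation error }\mathrm{er}_a}.\tag{1}$$

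Throughout this section, $q\ge1$ and $\delta,\epsilon,\eta\in(0,1)$. The restriction on $q$ is implicit in [11], where Hölder's inequality is applied with exponents $q$ and $q/(q-1)$. The Appendix shows that it is necessary.

### 3.1 Estimation Error

The first term is standard and plays no role in the main proof. We treat it as in [11]. Given $n^\circ$ i.i.d. copies of a random vector $\boldsymbol z$ with $\|\boldsymbol z\|_2\le b$, the Rademacher bound for linear classes ([2]; [10, Theorems 3.3 and 5.10, Lemma 5.7]) says the following. With probability at least $1-\eta$, for all $\|\boldsymbol u\|_2\le1$, the empirical and true means of $\ell(\boldsymbol u^\top\boldsymbol z)$ differ by at most $2Lb/\sqrt{n^\circ}+\sqrt{\ln(2/\eta)/(2n^\circ)}$.

Since $|w^i_j|^q\le|w^i_j|$, we have $\|\hat{\boldsymbol\mu}\|_2\le1$. Conditioning on the tasks and taking $\boldsymbol z=by\,\hat{\boldsymbol\mu}\circ\boldsymbol x$, we obtain, with probability at least $1-\eta$,

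$$\mathrm{er}_e\le\frac{4Lb+\sqrt{2\ln(2/\eta)}}{\sqrt{n^\circ}}.$$

### 3.2 Approximation Error

We now turn to the main theorem. Besides the inequalities of Markov and Hölder, we use two textbook facts. The first is Hoeffding's inequality [7]: the average of $p$ i.i.d. variables in $[0,1]$ falls more than $a>0$ below its mean with probability less than $e^{-2pa^2}$.[^1] The second is

$$(1-r)\,r^q\le c_q:=\frac{q^q}{(q+1)^{q+1}}\qquad(0\le r\le1),\tag{2}$$

which is the AM–GM inequality for the numbers $1-r$ and $r/q$ with weights $\frac1{q+1}$ and $\frac q{q+1}$.

[^1]: The probability bounds are strict because $\Pr[X>s]<M/s$ whenever $X\ge0$, $\mathbb EX\le M$ and $s,M>0$. The inequalities of Hoeffding and Bernstein come from applying this to an exponential.

**Theorem 1.** *Let*

$$a:=\sqrt{\frac{\ln(m/\delta)}{2p}},\qquad \lambda:=\frac{c_q}{b}+a,\qquad D:=\sum_{j=1}^m\min(\mu_j,\lambda).$$

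*There are an event $S$ of probability greater than $1-\delta$, depending only on the source tasks, and an event $G$ of probability greater than $1-\epsilon$, depending only on the target task, such that on $S\cap G$*

$$\mathrm{er}_a\le L\,m^{1-\frac1q}\left(\frac D\epsilon\right)^{\frac1q}.\tag{3}$$

*In particular, since $D\le m\lambda$, the bound of [11, Theorem 2] holds on $S\cap G$:*

$$\mathrm{er}_a\le\frac{Lm}{b^{1/q}}\left[\frac1\epsilon\left(\frac{q^q}{(q+1)^{q+1}}+b\sqrt{\frac{\ln(m/\delta)}{2p}}\right)\right]^{\frac1q}.$$

*Proof.* Let $r_j$ be the largest number in $(0,1]$ with $\mu_jr_j^q\le\lambda$, and put $\boldsymbol w:=(\boldsymbol 1-\boldsymbol r)\circ\boldsymbol w^*$. The $r_j$ are not random, so

$$\mathbb E\,\|\boldsymbol w^*-\boldsymbol w\|_q^q=\sum_j\mu_jr_j^q=D.$$

By Markov's inequality, $G:=\{\|\boldsymbol w^*-\boldsymbol w\|_q^q\le D/\epsilon\}$ has probability greater than $1-\epsilon$. By Hoeffding's inequality and a union bound, $S:=\{\hat\mu_j\ge\mu_j-a\text{ for all }j\}$ has probability greater than $1-\delta$.

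If $r_j<1$, then $\mu_jr_j^q=\lambda$. On $S$ we therefore have

$$b\hat\mu_j\,r_j^q\;\ge\;b(\lambda-a)\;=\;c_q\;\overset{(2)}{\ge}\;(1-r_j)\,r_j^q.\tag{4}$$

Thus $1-r_j\le b\hat\mu_j$, which also holds trivially if $r_j=1$. As $\|\boldsymbol w^*\|_2\le1$, this gives $\boldsymbol w\in B_b$. The Lipschitz property, $\|y\boldsymbol x\|_\infty\le1$ and Hölder's inequality now yield

$$\mathrm{er}_a\le\mathrm{er}^\circ(\boldsymbol w)-\mathrm{er}^\circ(\boldsymbol w^*)\le L\|\boldsymbol w^*-\boldsymbol w\|_1\le Lm^{1-\frac1q}\|\boldsymbol w^*-\boldsymbol w\|_q ,$$

and on $G$ this implies (3). ∎

The events $S$ and $G$ are independent, so the bound has joint probability greater than $(1-\delta)(1-\epsilon)$, as stated in [11]. Moreover, the same set of target tasks works for every source sample in $S$.

### 3.3 Approximation Error with Sparse Moments and Faster Rates

The two refinements considered in [11] need no new calculation. The first concerns the case in which many features are uninformative.

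**Theorem 2.** *Suppose that $\mu_j\le c$ for $m_1$ of the features, and let $m_2:=m-m_1$. Then on the event $S\cap G$ of Theorem 1,*

$$\mathrm{er}_a\le Lm^{1-\frac1q}\left(\frac{m_1c+m_2\lambda}{\epsilon}\right)^{\frac1q}.$$

*Proof.* Insert $D\le m_1c+m_2\lambda$ into (3). ∎

This is the bound reached at the end of the proof of [11, Theorem 3]. The statement printed there amounts to having $m_1c/b$ in place of $m_1c$, and the Appendix shows that it is false in that form.

The second refinement uses sharper concentration of the moments. Part (i) below is the bound given by inequality (13) in the proof of [11, Theorem 4], whose printed statement omits a factor $\ln(m/\delta)$ next to the variance. Part (ii) needs no variance assumption.

**Theorem 3.** *Let $t:=\ln(m/\delta)/p$. Inequality (3) holds with the same probabilities when the number $a$ in the definition of $\lambda$ is replaced by either of the following:*

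*(i) $a=t/3+\sqrt{t^2/9+2vt}$, provided that $v>0$ and $\operatorname{Var}(|w_j^*|^q)\le v$ for all $j$;*

*(ii) $a=2t+\sqrt{2c_qt/b}$.*

*Proof.* The event $S$ was used only for the first inequality in (4), so it suffices to secure that inequality with probability greater than $1-\delta$.

(i) Bernstein's inequality [4, Chapter 2] for averages of $p$ i.i.d. variables in $[0,1]$ with variance at most $v$ gives

$$\Pr[\hat\mu_j<\mu_j-a]<\exp\left(-\frac{pa^2}{2v+2a/3}\right)=e^{-pt}=\frac\delta m.$$

We can therefore define $S$ as before.

(ii) Let $S$ be the event that $\hat\mu_j\ge(1-a/\lambda)\mu_j$ for all $j$ with $r_j<1$, that is, with $\mu_j>\lambda$. Multiplying by $br_j^q$ gives the first inequality in (4).

By Maurer's inequality [8], the average of $p$ independent copies of a variable $Z\ge0$ falls at least $s>0$ below its mean with probability at most $\exp(-ps^2/(2\,\mathbb EZ^2))$. We take $Z=|w^*_j|^q$, so that $\mathbb EZ^2\le\mu_j$, and $s=a\mu_j/\lambda$. Since $a^2\ge2at+2c_qt/b=2\lambda t$, each condition in $S$ fails with probability at most

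$$\exp\left(-\frac{pa^2\mu_j}{2\lambda^2}\right)<\exp\left(-\frac{pa^2}{2\lambda}\right)\le e^{-pt}=\frac\delta m .$$

A union bound completes the proof. ∎

### 3.4 Discussion

It remains to put the two terms of (1) together. In Theorem 3(ii) we have $\sqrt{2c_qt/b}\le c_q/b+t/2$, and hence $\lambda\le2c_q/b+5t/2$. Taking $q=1$, for which $c_q=1/4$, and adding the bound of Section 3.1 gives the following.

**Corollary 1.** *For $q=1$, with probability at least $1-\delta-\epsilon-\eta$,*

$$\mathrm{er}^\circ(\hat{\boldsymbol w}^\circ)-\mathrm{er}^\circ(\boldsymbol w^*)\le\frac{4Lb+\sqrt{2\ln(2/\eta)}}{\sqrt{n^\circ}}+\frac L\epsilon\sum_{j=1}^m\min\left(\mu_j,\ \frac1{2b}+\frac{5\ln(m/\delta)}{2p}\right).$$

Each feature contributes the smaller of its moment and a common level, so the features need not be divided into informative and uninformative ones beforehand. The level is of order $1/b$ once $p$ is of order $b\ln(m/\delta)$. The original bound reaches that order only when $p$ is of order $b^2\ln(m/\delta)$.

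## 4 Conclusion

We have reproved the approximation bound for moment-based regularizers by choosing the shrinkage factors from the task distribution. With this choice, the target task determines the size of the residual, and the source tasks only decide whether the shrunken classifier is feasible. The refinements follow because sparsity affects only the sum $D$, while sharper concentration enters only through the first inequality in (4).

## References

1. Ando, R.K., Zhang, T.: A framework for learning predictive structures from multiple tasks and unlabeled data. Journal of Machine Learning Research 6, 1817–1853 (2005)
2. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: Risk bounds and structural results. Journal of Machine Learning Research 3, 463–482 (2002)
3. Baxter, J.: A model of inductive bias learning. Journal of Artificial Intelligence Research 12, 149–198 (2000)
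4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
5. Cover, T.M., Thomas, J.A.: Elements of Information Theory. Wiley, New York (1991)
6. Denevi, G., Ciliberto, C., Stamos, D., Pontil, M.: Incremental learning-to-learn with statistical guarantees. arXiv:1803.08089 (2018)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
8. Maurer, A.: A bound on the deviation probability for sums of non-negative random variables. Journal of Inequalities in Pure and Applied Mathematics 4(1), Article 15 (2003)
9. Maurer, A., Pontil, M., Romera-Paredes, B.: The benefit of multitask representation learning. Journal of Machine Learning Research 17(81), 1–32 (2016)
10. Mohri, M., Rostamizadeh, A., Talwalkar, A.: Foundations of Machine Learning, 2nd edn. MIT Press (2018)
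11. Rückert, U., Kloft, M.: Transfer learning with adaptive regularizers. In: ECML PKDD 2011, Part III. LNAI, vol. 6913, pp. 65–80. Springer (2011)

## A Limits of the Bounds

One example establishes both negative claims made above. Let $\ell(s)=\min\{1,\max\{0,(1-s)/2\}\}$, so that $L=1/2$. To draw a task, choose $J$ uniformly from $\{1,\dots,m\}$ and let every example be $(\boldsymbol e_J,+1)$, where $\boldsymbol e_J$ is the $J$th standard basis vector. The unique minimizer in the unit ball is $\boldsymbol e_J$. For every $q>0$ we thus have $\mu_j=1/m$ and $\sum_j\hat\mu_j=1$, and a target task with index $J$ has

$$\mathrm{er}_a=\tfrac12\max\{0,\,1-b\hat\mu_J\}.$$

Take $b=m/8$ and $\delta=\epsilon=1/4$. At most $m/4$ indices satisfy $b\hat\mu_j\ge1/2$. For every source sample, therefore, $\mathrm{er}_a>1/4$ with probability at least $3/4$ over the target. Consequently, no bound below $1/4$ can hold with probability $(1-\delta)(1-\epsilon)=9/16$.

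**The range of $q$.** As $p\to\infty$, the bound of [11, Theorem 2] tends to $\frac m2(32c_q/m)^{1/q}$. For any fixed $0<q<1$, this is below $1/4$ once $m$ is large. The theorem is therefore false for every such $q$.

**The sparse bound.** Let $q=1$, $c=1/m$, $m_1=m-1$ and $m_2=1$. With $m_1c/b$ in place of $m_1c$, the bound of our Theorem 2 would be at most $20/m+2\sqrt{\ln(4m)/(2p)}$. This is below $1/4$ for $m>80$ and large $p$, so the version with $m_1c/b$ is false.
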